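# How Many Cycles Does Fourier Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fourier learning fits cyclical data by a truncated Fourier series in time, trained by stochastic gradient descent in order of arrival (streaming-SGD). Existing guarantees let the number of cycles $K$ grow, whereas real streams often contain few cycles and a huge number $\Gamma$ of samples per cycle. We determine the risk in this regime for a linear output layer. If the learning rate is constant within each cycle, then the best choice of cutoff and rates has worst-case risk
$$\Gamma^{-1/2}\exp\big(-(1+o(1))\sqrt{2\pi K}\big),\qquad 1\ll K\le c\ln^2\Gamma,$$
over every Sobolev ball of smoothness $\beta>1/2$. For bounded $K$ the risk is of order $\Gamma^{-1/2}$, and order $\ln^2\Gamma$ cycles are needed to improve this exponent. The obstruction is a start-up transient near the cutoff frequency, which appears even when the data do not oscillate. We then show that a smooth ramp of the learning rate over the first half-cycle attains the minimax rate $\Gamma^{-2\beta/(2\beta+1)}$ in $\lceil\beta\rceil+1$ cycles.

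## 1. Introduction

Streams with a daily, weekly or monthly rhythm tend to be rich in samples and poor in cycles. Yang et al. (2022), who introduced Fourier learning, give an example. Their recommender system has a base period of 28 days and is trained for three months on tens of millions of samples per day. This amounts to about three cycles of $10^9$ samples each. Their convergence theorem, however, concerns a growing number of cycles of fixed length. We ask how much the method can learn from a few long cycles.

**Problem setup.** Normalize the period to one. At the times $t_j=j/\Gamma$, $0\le j<K\Gamma$, we observe a feature vector $x_j\in\mathbb R^q$ and a label
$$y_j=\langle\alpha(t_j),x_j\rangle+\xi_j,\tag{1}$$
where $\alpha$ is periodic. The model is $\langle w(t),x\rangle$, where $w$ is a trigonometric polynomial of degree $N$. This is a Fourier output layer on fixed features. In the orthonormal Fourier basis, streaming-SGD on the squared loss reads
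$$w_{j+1}=w_j+\frac{\gamma_j}{\Gamma}\big(y_j-\langle w_j(t_j),x_j\rangle\big)\,x_j\,D_N(\cdot-t_j),\qquad w_0=0,\tag{2}$$
with $D_N(t)=\sum_{|n|\le N}e^{2\pi int}$. We call the deterministic number $\gamma_j$ the *gain*. The risk is
$$\mathcal R=\sup_{\alpha\in\mathcal W_\beta}\mathbb E\int_0^1\|w_{K\Gamma}(t)-\alpha(t)\|^2dt,\qquad \mathcal W_\beta=\Big\{\alpha:\sum_n(1+|n|)^{2\beta}\|\hat\alpha_n\|^2\le1\Big\}.\tag{3}$$

A schedule is *cycle-wise* if its gain takes a single value $\gamma^{(k)}\in[0,2]$ during cycle $k$. All schedules analyzed by Yang et al. (2022) are constant within cycles, and $[0,2]$ is the stable range of gradient descent on the cycle-averaged loss. Let $\mathcal R^*(K,\Gamma)$ be the infimum of $\mathcal R$ over cutoffs and cycle-wise schedules.

**Motivation.** The averaged loss has condition number one, and one cycle contains enough data to reach the minimax rate $\Gamma^{-2\beta/(2\beta+1)}$ (Tsybakov, 2009). Even the pluralistic approach, which fits a separate model to each segment of the cycle, reaches $\Gamma^{-2/3}$ in one cycle when $\beta\ge1$: it suffices to average $x_jy_j$ on $\Gamma^{1/3}$ segments. One would expect a Fourier model to do at least as well. With a cycle-wise schedule, it does not.

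### 1.1. Related Works

**Nonparametric SGD.** With i.i.d. inputs, averaged SGD attains minimax rates over Sobolev classes (Dieuleveut & Bach, 2016; Zhang & Simon, 2022). These results do not cover inputs that arrive sorted, as time stamps do.

**Cyclic orderings.** Lower bounds for cyclic SGD were given by Eichner et al. (2019), Safran & Shamir (2020) and Kim et al. (2025). They construct hard families of losses. Here the model dictates the losses.

**Kaczmarz sweeps.** The mean of (2) follows a relaxed cyclic Kaczmarz iteration, and this literature is the closest to our work. The bounds of Oswald (1994) and Oswald & Zhou (2015) give a contraction of $1-c/\ln N$ per cycle at a suitable gain. They already imply that $O(\ln^2\Gamma)$ cycles suffice. Oswald also showed that the logarithm is necessary for some matrices. Yu & Diakonikolas (2026) give tight worst-case bounds for the unrelaxed method, and Hansen & Hochstenbach (2026) study its fast initial phase. A bound over all initial errors does not say whether a smooth target excites the slow directions. Nor does it say whether varying the gain can cancel that excitation. We settle both questions for (2).

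**Techniques.** The time-invariant form of SGD with sinusoidal regressors is classical (Widrow et al., 1987; Bodson et al., 1994), as is the energy inequality in Appendix B (Hassibi et al., 1996). Our logarithmic frequency variable is the one that Koppelman & Pincus (1959) used for the finite Hilbert transform. Excluding cancellation by harmonic measure is in the spirit of Borwein et al. (1999). Warm-up is common practice (Goyal et al., 2017), and our analysis of it resembles adiabatic expansions (Avron et al., 1987).

### 1.2. Our Contributions

We prove matching upper and lower bounds on $\mathcal R^*$, including the constant $\sqrt{2\pi}$ in the exponent (Theorem 6). The lower bound covers every cycle-wise schedule, monotone or not. We then show that varying the gain *inside* the first cycle reduces the number of cycles needed from order $\ln^2\Gamma$ to a constant (Theorem 8).

## 2. One Cycle in the Frequency Domain

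**Assumption 1.** *(i) All the variables $x_j,\xi_j$ are independent. (ii) $\mathbb Ex_jx_j^\top=I$ and $\|x_j\|\le\bar x$. (iii) $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2=\sigma^2>0$. (iv) $\beta>1/2$, $N\ge1$, and $d:=2N+1\le\Gamma/2$.*

This assumption holds throughout. Positive constants $c,C$ may depend on $\beta,\sigma,q,\bar x$, and $\Gamma$ is sufficiently large in terms of these.

Each coordinate of $\mathbb Ew_j$ obeys the scalar recursion
$$r_j=\gamma_j\big(y_j-g_j(t_j)\big),\qquad g_{j+1}=g_j+\Gamma^{-1}r_jD_N(\cdot-t_j),\qquad g_0=0,\tag{4}$$
with noiseless labels. Write $\mathsf Ay=g_{K\Gamma}$, and write $\mathsf Af$ when $y_j=f(t_j)$.

Give $\mathbb C^\Gamma$ the norm $\|r\|^2=\Gamma^{-1}\sum_j|r_j|^2$. Let $\omega=e^{2\pi i/\Gamma}$ and $e_n(j)=\omega^{nj}$ for $-\Gamma/2<n\le\Gamma/2$. We identify polynomials of degree $N$ with their samples. Let $P$ project onto the band $B=\{-N,\dots,N\}$, and define
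$$(Vr)_j=\frac1\Gamma\sum_{0\le l<j}D_N(t_j-t_l)r_l,\qquad \kappa(n)=\frac1{\Gamma(\omega^n-1)},\qquad p_n=\frac1{2i\Gamma}\sum_{l\in B\setminus\{n\}}\cot\frac{\pi(n-l)}\Gamma.$$
Finally, put $\Lambda=N+\frac12$, $\Delta_n=|\Lambda-|n||$ and $p(v)=\frac1{2\pi i}\ln\left|\frac{1+v}{1-v}\right|$.

**Lemma 2.** *For a target $f$ of degree at most $N$, a cycle of (4) with gain $\gamma\in(0,2]$ maps the error $u=f-g$ to*
$$M_\gamma u=u-Pr,\qquad r=(\gamma^{-1}+V)^{-1}u.\tag{5}$$
*Moreover,*
$$\|(\gamma^{-1}+V)^{-1}\|\le2\gamma,\qquad\|M_\gamma u\|^2\le\|u\|^2-\|r\|^2/\gamma,\tag{6}$$
$$(\widehat{Vr})_n=\begin{cases}\big(\frac12-\frac d{2\Gamma}+p_n\big)\hat r_n-\sum_{m\notin B}\kappa(m-n)\hat r_m,&n\in B,\\[2pt] \big(-\frac d{2\Gamma}+p_n\big)\hat r_n+\sum_{m\in B}\kappa(m-n)\hat r_m,&n\notin B,\end{cases}\tag{7}$$
$$p_n=p(n/\Lambda)+O(\Delta_n^{-1}+N/\Gamma).\tag{8}$$
*If $f$ has degree at most $N/2$, then*
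$$\big\|\big(V-\tfrac12+\tfrac d{2\Gamma}\big)f\big\|\le C\big(N^{-1}\|f'\|+N^{-1/2}\|\hat f\|_{\ell^1}\big).\tag{9}$$

Appendix A contains the proof. By (9), the *matched gain* $\gamma_*=2/(1+d/\Gamma)$ makes $\gamma_*^{-1}+V$ close to the identity on smooth functions. One matched cycle therefore leaves a squared error of $O(1/N)$.

The next lemma, proved in Appendix B, reduces the risk to the scalar bias. Write $M_k=M_{\gamma^{(k)}}$, which is the identity when the gain is zero. Let $\mathcal F$ be the set of scalar functions in $\mathcal W_\beta$ of degree at most $N/4$.

**Lemma 3.** *(a) Every cycle-wise schedule satisfies*
$$\mathcal R\ge\min\big\{\tfrac12,\ \|M_K\cdots M_1e_0\|^2+cN/(K^3\Gamma)\big\}.$$
*(b) If $2d\bar x^2\le\Gamma$, every schedule with gains in $[0,2]$ satisfies*
$$\mathcal R\le C\sup_{f\in\mathcal F}\|f-\mathsf Af\|^2+CK(N^{-2\beta}+N/\Gamma).$$

## 3. Streaming-SGD with Cycle-Wise Learning Rates

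### 3.1. Convergence Analysis

We first determine how quickly the residual error of order $1/N$ can be removed.

**Proposition 4.** *There is $c_0>0$ such that, if $\Gamma^{1/(4\beta)}\le N\le\Gamma^{1/2}$ and $K\le c_0\ln^2\Gamma$, then for every $\varepsilon>0$ and every cycle-wise schedule,*
$$\|M_K\cdots M_1e_0\|^2\ge c_\varepsilon N^{-1}e^{-2(1+\varepsilon)\sqrt{2\pi K}}.$$

**Proposition 5.** *For every $K$ and $N$, some cycle-wise schedule satisfies*
$$\sup_{f\in\mathcal F}\|f-\mathsf Af\|^2\le CK^2N^{-1}e^{-2\sqrt{2\pi K}}.$$
*For large $K$, one may take $\gamma^{-1}=\sqrt{K/(2\pi)}+d/(2\Gamma)$ for $K-1$ cycles and finish with one matched cycle.*

These are proved in Appendices C and D. Balancing bias and variance, as in Appendix E, gives the main result.

**Theorem 6** (Risk of cycle-wise schedules)**.** *For every $K\ge1$,*
$$\mathcal R^*(K,\Gamma)\le CK^2\Big(\Gamma^{-1/2}e^{-\sqrt{2\pi K}}+\Gamma^{-2\beta/(2\beta+1)}\Big).$$
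*For every $\varepsilon>0$ and $1\le K\le c_0\ln^2\Gamma$,*
$$\mathcal R^*(K,\Gamma)\ge c_\varepsilon\,\Gamma^{-1/2}e^{-(1+\varepsilon)\sqrt{2\pi K}}.$$

Solving these bounds for $K$ answers the question in the title.

**Corollary 7.** *Fix $\frac12<\nu<\frac{2\beta}{2\beta+1}$. The least $K$ with $\mathcal R^*(K,\Gamma)\le\Gamma^{-\nu}$ is $\Theta(\ln^2\Gamma)$. If $(\nu-\frac12)^2<2\pi c_0$, it is $(1+o(1))(\nu-\frac12)^2\ln^2\Gamma/(2\pi)$.*

### 3.2. Discussions

**The source of the exponent.** The following picture is heuristic. Switching the algorithm on deposits squared error of about $e^{-L}/N$ at distance $Ne^{-L}$ from the cutoff. There $|p_n|\approx L/(2\pi)$, and no gain damps this error by more than about $e^{-2\pi/L}$ per cycle. Minimizing $L+2\pi K/L$ gives $2\sqrt{2\pi K}$. Each change of gain creates a further transient, and the main work is to show that these transients cannot cancel.

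**Oscillation is not the cause.** Yang et al. (2022) close by asking how the benefit of Fourier learning depends on the oscillation of the data. The target in Proposition 4 is constant. The cost of a large cutoff is thus incurred even on i.i.d. data. When $\beta\ge1$ and $K=o(\ln^2\Gamma)$, it makes the worst-case risk polynomially larger than that of the pluralistic approach.

## 4. Streaming-SGD with Warm-Up

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Use the gains
$$\gamma_j=\frac{\chi(t_j)}{1-\vartheta\chi(t_j)},\qquad\vartheta=\frac12-\frac d{2\Gamma}.\tag{10}$$
These start at zero and equal $\gamma_*$ from the middle of the first cycle onward.

**Theorem 8** (Risk with warm-up)**.** *With the gains (10), $N=\lceil\Gamma^{1/(2\beta+1)}\rceil$ and $K=\lceil\beta\rceil+1$,*
$$\mathcal R\le C\,\Gamma^{-2\beta/(2\beta+1)}.$$

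The proof, in Appendix F, shows that every cycle after the first gains one order of approximation. The constant gain $\gamma_*$ is covered by Theorem 6, so the whole improvement over $\Gamma^{-1/2}$ comes from the first half-cycle.

## 5. Extension to Unnormalized Bases and Large Gains

Yang et al. (2022) write their model in the basis $1,\sin,\cos$, without the factors $\sqrt2$. After rescaling the gain, this replaces $D_N$ by $D_N+1$ in (2). For constant schedules, neither this change nor a larger gain removes the obstruction.

**Proposition 9.** *Run (2) with kernel $D_N$ or $D_N+1$ and any constant gain $\gamma>0$. The gain and the cutoff may depend on $\Gamma$. If $K=o(\ln^2\Gamma)$, then $\mathcal R\ge\Gamma^{-1/2-o(1)}$.*

The proof is in Appendix G.

## 6. Conclusion and Discussions

Fourier learning needs order $\ln^2\Gamma$ cycles to benefit from smoothness when its learning rate is cycle-wise. A half-cycle warm-up reduces this to a bounded number.

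The results are asymptotic, and we report no experiments. The constant in Corollary 7 is small, so lower-order factors matter at practical sample sizes. Theorem 8 relies on whitened features and on the matched gain. Trainable features, tapered cutoffs and nonconstant gains above $2$ remain open.

# Appendix

## A. Proof of Lemma 2

Unrolling (4) over one cycle gives $r=\gamma(u-Vr)$, and hence (5). Since $V+V^*=P-(d/\Gamma)I$, the Hermitian part of $\gamma^{-1}+V$ is at least $1/(2\gamma)$. The same identity gives
$$\|u-Pr\|^2=\|u\|^2-(2/\gamma-d/\Gamma)\|r\|^2.$$
This proves (6).

By a geometric sum, the frequency $l\ne m$ of the kernel contributes $\kappa(m-l)(e_m-e_l)$ to $Ve_m$. The kernel containing all $\Gamma$ frequencies vanishes off the diagonal. Therefore
$$Ve_m=\sum_{l\in B}\kappa(m-l)(e_m-e_l)\quad(m\notin B),\qquad Ve_m=-\sum_{l\notin B}\kappa(m-l)(e_m-e_l)\quad(m\in B).$$
Now (7) follows from $\kappa(n)=-\frac1{2\Gamma}+\frac1{2i\Gamma}\cot\frac{\pi n}\Gamma$, since the cotangents sum to zero over the nonzero residues. Also,
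$$\kappa(n)=\frac1{2\pi in}+O(1/\Gamma)\qquad(0<|n|\le3\Gamma/4),\tag{11}$$
so comparing harmonic sums with logarithms gives (8).

For $|n|\le N/2$, all but $2|n|$ terms of $p_n$ cancel, and so $|p_n|\le C|n|/N$. For these $n$ we also have $\sum_{l\notin B}|\kappa(n-l)|^2\le C/N$. These two bounds give (9). ∎

## B. Proof of Lemma 3

Let $\tilde y_j=\langle w_j(t_j),x_j\rangle$ and $\zeta_j=(y_j-\tilde y_j)x_j-(\alpha(t_j)-w_j(t_j))$. The $\zeta_j$ are martingale differences, and
$$\sigma^2\le\mathbb E\|\zeta_j\|^2\le\bar x^2\,\mathbb E(y_j-\tilde y_j)^2.$$
Coordinatewise, (2) is (4) with labels $\alpha(t_j)+\zeta_j$. Writing $\mathsf Ay=\sum_jy_ja_j$, we obtain
$$\mathbb E\|w_{K\Gamma}-\alpha\|^2=\|\alpha-\mathsf A\alpha\|^2+\sum_j\|a_j\|^2\,\mathbb E\|\zeta_j\|^2.\tag{12}$$

**Part (a).** Take $\alpha\equiv(1,0,\dots,0)$ and put $M=M_K\cdots M_1$. If $\sum_k\gamma^{(k)}\le1/8$, then (6) gives $\|Me_0\|\ge3/4$, and we are done.

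Otherwise some $\gamma=\gamma^{(k)}$ is at least $1/(8K)$. For $|n|\le N/2$, (9) and the formula for $V+V^*$ give $\|V^*e_n\|\le C$. Thus $r=(\gamma^{-1}+V)^{-1}e_n$ satisfies $1\le(\gamma^{-1}+C)\|r\|$, and (6) yields $\|M_ke_n\|^2\le1-c/K$. All the factors of $M$ are contractions, so in Frobenius norm
$$\|M\|_F^2\le d(1-c/K),\qquad\|I-M\|_F\ge c\sqrt d/K.$$
On the other hand, $(I-M)e_n=\sum_j\omega^{nj}a_j$. Bessel's inequality gives $\|I-M\|_F^2\le K\Gamma\sum_j\|a_j\|^2$, and (12) completes the proof.

**Part (b).** Put $\eta_j=\gamma_j/\Gamma$, so that $\eta_jd\bar x^2\le1$. Expanding (2) gives
$$\|w_{j+1}\|^2\le\|w_j\|^2+\eta_j(y_j^2-\tilde y_j^2).$$
Hence $\sum_j\eta_j\mathbb E\tilde y_j^2\le\sum_j\eta_j\mathbb Ey_j^2\le CK$. The homogeneous steps of (4) are contractions, so $\|a_j\|^2\le\eta_j^2d$. The sum in (12) is therefore at most $CKN/\Gamma$. The same expansion for (4) gives
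$$\|\mathsf Ay\|^2\le2\|y\|_*^2,\qquad\|y\|_*^2:=\Gamma^{-1}\sum_{0\le j<K\Gamma}|y_j|^2.\tag{13}$$

Split each coordinate of $\alpha$ as $f+f^\perp$, where $f\in\mathcal F$ and $f^\perp$ contains the frequencies above $N/4$. Then $\|f^\perp\|^2\le CN^{-2\beta}$. Since $\beta>1/2$, Cauchy–Schwarz within each residue class modulo $\Gamma$ gives $\|f^\perp\|_*^2\le CKN^{-2\beta}$. Now apply (12) and (13). ∎

## C. Proof of Proposition 4

Cycles with zero gain may be deleted, so assume that all gains are positive. Put $b_k=1/\gamma^{(k)}+\frac12\ge1$. The symbol $\mathcal E$ denotes $e^{C\sqrt K}$, with an absolute $C$ that may change from line to line.

The proof has three parts.

- We define a recursion on holomorphic functions and bound it (C.1 and C.2).
- We show that it approximates streaming-SGD (C.3).
- We show that its output cannot be too small (C.4 and C.5).

### C.1. A recursion on holomorphic functions

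Let $b\ge1$. Let $h$ be holomorphic on $\operatorname{Re}p>-2$, with $h(0)=h(-1)$ and $h=O(1+|p|)$ on $\operatorname{Re}p\ge-\frac32$. On $\operatorname{Re}p>-1$, define
$$\phi(p)=\frac{h(p)}{(b+p)^2(b+p+1)},\qquad Y(p)=\sum_{l\ge0}\big[\phi(l)-\phi(l+p)\big],\qquad\theta(p)=-(b+p)Y(p).$$
Then $Y(0)=0$ and $Y(p+1)-Y(p)=\phi(p)$. Set $h^+=h-\psi$, where
$$\psi(p)=\frac{h(p)}{b+p+1}+(b+p)Y(p+1)=\frac{h(p)}{b+p}+(b+p)Y(p).\tag{14}$$
The first expression is holomorphic on $\operatorname{Re}p>-2$, and $\psi(0)=\psi(-1)=h(0)/b$. Substituting (14) verifies that
$$\theta(p)-\theta(p+1)=\frac{\psi(p)}{b+p},\qquad(b+p)\big(\psi(p)-\psi(p-1)\big)+\theta(p)=h(p)-h(p-1).\tag{15}$$
With $s(p)=h(p-1)-h(p)$ and $R(p)=1-1/(b+p)$, it follows that
$$h^+(0)=R(0)h(0),\qquad s^+=Rs+Y.\tag{16}$$

Start from $h_0\equiv1$ and apply this step with $b=b_1,\dots,b_K$. We use the subscript $k$ for the objects produced at step $k$, and put $\Pi_k=R_1\cdots R_k$. The growth condition persists by (20) below.

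### C.2. Positivity and growth

For integers $j\ge0$, let $m_j=s(j+1)-s(j)$. Since $s(0)=0$ and $h(j)=h(0)-\sum_{l=1}^js(l)$, (16) gives
$$m_j^+=R(j+1)m_j+\frac{h(0)+\sum_{l<j}(b+l)m_l}{(b+j)^2(b+j+1)}.\tag{17}$$
Thus $h_k(0)=\Pi_k(0)\ge0$, and $s_k$ is nonnegative and nondecreasing on the nonnegative integers.

In particular $h(j)\le h(0)$, so $Y(J)=\sum_{j<J}\phi(j)\le h(0)/b^2$ for every integer $J\ge1$. Induction in (16) gives $h_k(0)+s_k(J)\le1$. Using $\Pi_{k-1}(0)\le\Pi_{k-1}(J)\le2\Pi_k(J)$, it also gives $s_k(J)\le2k\Pi_k(J)$. Consequently,
$$|h_k(J)|\le J+1,\qquad|h_k(J)|\le3KJ\,\Pi_k(J),\qquad|Y_k(J)|\le2K\,\Pi_k(J).\tag{18}$$

Suppose that $h_K(0)<\frac12$. Then some step has $h_{k-1}(0)/b_k\ge1/(2K)$, so that $b_k\le2K$ and $h_{k-1}(0)\ge1/(2K)$. Keeping only the contribution of this step to $m_{J-1}$ in (17), we get
$$s_K(J)\ge\Pi_K(J)/(54K^4)\qquad(1\le J\le K).\tag{19}$$

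Next we show that, for any $b_1,\dots,b_K\ge1$,
$$|h_k(p)|\le\mathcal E\,(1+|p|)\qquad(\operatorname{Re}p\ge-\tfrac32).\tag{20}$$
Fix such a $p$, and put $X_j=|h(p+j)|$, $\nu_j=1+|p+j|$ and $\varrho_j=|b+p+j|$. The sequence $\varrho_j$ is nondecreasing, and $\varrho_l\ge\max\{l/2,\nu_l/5\}$ for $l\ge1$. By (18), $|\sum_l\phi(l)|\le1/b$. The first expression in (14) therefore gives
$$X_j^+\le X_j+\nu_j+\sum_{l>j}\varrho_j\varrho_l^{-3}X_l.$$
Let $Q_j=\prod_{l>j}(1+K/l^2)$, so that $1\le Q_j\le e^{\pi\sqrt K}$. From $\varrho_l^2\ge\varrho_{j+1}^2+(l-j-1)^2$ and $Q_{l-1}-Q_l=KQ_l/l^2$ we obtain
$$\sum_{l>j}\varrho_j\varrho_l^{-3}\nu_l\le C,\qquad\sum_{l>j}\varrho_j\varrho_l^{-3}Q_l\le4Q_j/K.$$
Hence $X\le A\nu+A'Q$ implies $X^+\le(A+1)\nu+((1+4/K)A'+CA)Q$. Over $K$ steps we have $A\le K+1$ and $A'\le CK^2$, which proves (20).

### C.3. Comparison with streaming-SGD

For one step of the recursion, define two measures on $\mathbb R$, writing $p=p(v)$:
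$$\mu_h=h(0)\delta_0+\frac{h(p)-h(p-1)}{2\pi iv}\mathbb 1_{|v|<1}\,dv,\qquad\mu^{\rm out}=\frac{\psi(p-\frac12)}{2\pi iv\,(b+p-\frac12)}\mathbb 1_{|v|>1}\,dv.$$
Define $\mu_\psi$ in the same way as $\mu_h$. Let $\mathcal C\mu(z)=\frac1{2\pi i}\int\frac{\mu(dv)}{z-v}$. With principal logarithms,
$$\mathcal C\mu_\psi(z)=\frac{\psi\big(\frac1{2\pi i}\log\frac{z+1}{z-1}-\frac12\big)}{2\pi iz},\qquad\mathcal C\mu^{\rm out}(z)=\frac{\theta\big(\frac1{2\pi i}\log\frac{1+z}{1-z}\big)}{2\pi iz}.$$
Indeed, in each formula the two sides have the same jump across the cut, by the Plemelj formula and (15). They have the same polar part at $0$, grow at most like a power of a logarithm at $\pm1$, and vanish at infinity. Liouville's theorem shows that they agree.

Together with the second identity in (15), these formulas give
$$\begin{aligned}(b+p)\mu_\psi+(\mathcal C\mu^{\rm out})\,dv&=\mu_h&&\text{on }|v|<1,\\ (b-\tfrac12+p)\mu^{\rm out}-(\mathcal C\mu_\psi)\,dv&=0&&\text{on }|v|>1.\end{aligned}\tag{21}$$
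By (7), this is the continuum version of $(\gamma^{-1}+V)r=u$.

Put $v_n=n/\Lambda$. For $\mu=a\delta_0+\rho\,dv$, let $[\mu]\in\mathbb C^\Gamma$ have Fourier coefficients $a\mathbb 1_{n=0}+\rho(v_n)/\Lambda$. We claim that $r=[\mu_\psi+\mu^{\rm out}]$ satisfies
$$\|(\gamma^{-1}+V)r-[\mu_h]\|\le\mathcal E\ln^2\Gamma/N.\tag{22}$$
By (20), Cauchy's estimates and $\psi(0)=\psi(-1)$, the density $\rho$ of $\mu_\psi+\mu^{\rm out}$ obeys
$$|\rho(v)|\le\mathcal E\,\frac{1+|p(v)|}{1+|v|},\qquad|\rho'(v)|\le\mathcal E\,\frac{1+|p(v)|}{|1-|v||}.$$
There are three sources of error in comparing row $n$ of (7) with (21) at $v_n$.

*The diagonal.* By (8), this error is $O(\Delta_n^{-1}+N/\Gamma)|\hat r_n|$. Here $|\hat r_n|\le\mathcal E\ln\Gamma/N$ for $n\ne0$, while $|\hat r_0|\le\mathcal E$ and $\Delta_0=\Lambda$.

*The kernel.* Using (11) costs $O(\|\hat r\|_{\ell^1}/\Gamma)\le\mathcal E\ln^2\Gamma/\Gamma$ in each row.

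*Quadrature.* The atom is represented exactly. If exactly one of $m,n$ lies in $B$, then $|m-n|\ge\Delta_m+\Delta_n$, and
$$\bigg|\int_{|v-v_m|\le1/(2\Lambda)}\frac{\rho(v)\,dv}{v_n-v}-\frac{\rho(v_m)}{n-m}\bigg|\le\frac{\mathcal E\ln\Gamma}{\Delta_m(\Delta_m+\Delta_n)}.$$
For the cells touching $\pm1$, this follows by bounding the two terms separately. For the other cells, it follows from the derivative bound. The part of $\mathbb R$ not covered by cells contributes at most $\mathcal EN/\Gamma$, and only when $n\in B$. After summing over $m$ and dividing by $\Lambda$, the error in row $n$ is at most $\mathcal E\ln^2\Gamma/(N\Delta_n)+\mathcal E/\Gamma$.

Since $\sum_n\Delta_n^{-2}\le C$, the total error has norm at most $\mathcal E\ln^2\Gamma\,(N^{-1}+\Gamma^{-1/2}+N/\Gamma)$. As $N\le\sqrt\Gamma$, this proves (22). Now use (5), (6) and $[\mu_{h_0}]=e_0$, and sum over the cycles:
$$\|M_K\cdots M_1e_0-[\mu_{h_K}]\|\le\mathcal E\ln^2\Gamma/N.\tag{23}$$

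### C.4. Comparing $s_K$ with $\Pi_K$

Let $\Omega=\{z:\operatorname{Re}z>0,\ |z|>(2\pi)^{-1/2}\}$, and fix a compact set $\Omega'\subset\Omega$. In this subsection, constants may depend on $\Omega'$ and $K$ is large. We show that
$$|s_K(p)|\le e^{CK^{1/4}}|\Pi_K(p)|\quad\text{if }p\in\sqrt K\,\Omega'\text{ and }\operatorname{dist}(\operatorname{Re}p,\mathbb Z)\le\tfrac14.\tag{24}$$

Let $F$ be holomorphic with polynomial growth on the closed strip $a\le\operatorname{Re}z\le a+1$. Let $p$ and a real number $J$ lie in the strip, at distance at least $\frac14$ from its boundary. Integrating $F(z)[\cot\pi(z-p)-\cot\pi(z-J)]$ around the strip gives
$$|F(p)-F(J)|\le C\int_{\mathbb R}|F(a+1+it)-F(a+it)|\,e^{-2\pi(|t|-|\operatorname{Im}p|)_+}dt.\tag{25}$$

Fix a point $p_0$ as in (24). Let $J$ be the integer nearest to $\operatorname{Re}p_0$, and let $H_0=|\operatorname{Im}p_0|$. Then $J\asymp\sqrt K$ and $K/(J^2+H_0^2)\le2\pi-2\delta$, for some $\delta=\delta(\Omega')>0$. With $\tau=K^{-1/4}\le\delta$, define
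$$W_k(H)=\big|\Pi_k\big(J+i\max\{|H|,H_0\}\big)\big|\,e^{\tau|H|}.$$
Each $|R_k(J+iH)|$ increases with $|H|$, and $|R_k'/R_k|\le|p|^{-2}$ on the right half-plane. The slope of $\ln W_k$ as a function of $|H|$ therefore lies in $[\tau,2\pi-\delta]$. It follows that
$$\int_{\mathbb R}W_k(t)e^{-2\pi(|t|-|H|)_+}dt\le4W_k(H)/\tau.$$

Let $A_k$ be the supremum of $|s_k(p)|/W_k(\operatorname{Im}p)$ over $|\operatorname{Re}p-J|\le\frac14$. Apply (25) to $h_{k-1}$ with $a=J-\frac34$, and use (18). This gives
$$|h_{k-1}|\le C(KJ+A_{k-1}/\tau)W_{k-1}\quad\text{on }\operatorname{Re}p=J-\tfrac12.$$
On that line $|\phi_k|\le J^{-3}|h_{k-1}|$. Apply (25) to $Y_k$ with $a=J-\frac12$, and use (18), $W_{k-1}\le2W_k$ and $J^{-3}\tau^{-2}\le C/K$. This gives
$$|Y_k|\le C(K+A_{k-1}/K)W_k\quad\text{on }|\operatorname{Re}p-J|\le\tfrac14.$$
On the same strip, $|R_k|W_{k-1}\le(1+C/K)W_k$. By (16), $A_k\le(1+C/K)A_{k-1}+CK$, and so $A_K\le CK^2$. Since $\tau H_0\le CK^{1/4}$ and $|\Pi_K(J+iH_0)|\le C|\Pi_K(p_0)|$, this proves (24).

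### C.5. The lower bound

Suppose that $h_K(0)<\frac12$, and put
$$\mathcal I=\int_{-\sqrt K}^{\sqrt K}|s_K(iH)|^2e^{-2\pi|H|}dH.$$
We claim that
$$\mathcal I\ge1/\mathcal E\qquad\text{and}\qquad\mathcal I\ge c_\varepsilon e^{-2(1+\varepsilon)\sqrt{2\pi K}}.\tag{26}$$

On the right half-plane, define
$$U_K(z)=\frac1{\sqrt K}\ln\left|\frac{s_K(\sqrt Kz)}{1+\sqrt Kz}\right|,\qquad G_K(z)=\frac1{\sqrt K}\ln|\Pi_K(\sqrt Kz)|.$$
By (20), $U_K$ is subharmonic and at most $C$. The function $G_K$ is harmonic. The formula $-\ln|R(p)|=\int_{b-1}^b\operatorname{Re}\frac1{t+p}\,dt$ gives
$$0\ge G_K(z)\ge-\min\Big\{\frac1{|z|},\frac1{2|\operatorname{Im}z|}\Big\}.\tag{27}$$
At $z_K=\lceil\sqrt K\rceil/\sqrt K$, (19) gives
$$U_K(z_K)\ge G_K(z_K)-CK^{-1/2}\ln(2K).\tag{28}$$

Let $T\subset[-1,1]$ be an interval, and let $\varpi$ be the harmonic measure of $iT$ seen from $z$. The Poisson inequality, followed by Jensen's inequality on $T$, yields
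$$U_K(z)\le C(1-\varpi)+\pi\max_{t\in T}|t|+\frac\varpi{2\sqrt K}\ln\frac{\mathcal I}{\pi\varpi\operatorname{Re}z}.\tag{29}$$
Taking $z=z_K$ and $T=[-1,1]$ proves the first bound in (26). It also proves the second for bounded $K$.

If the second bound fails, there is a sequence of schedules with $K\to\infty$ and $\mathcal I\le e^{-2A\sqrt K}$, for some $A>\sqrt{2\pi}$. We use the following compactness theorem (Hörmander, 1983, Theorem 4.1.9). A sequence of subharmonic functions on a domain that is locally uniformly bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $U$. Along this subsequence, the limit superior of the suprema over any compact set is at most the supremum of $U$ there.

By (27) and (28), we may therefore assume that $U_K\to U$ in $L^1_{\rm loc}$ and almost everywhere, and that $G_K\to G$ locally uniformly. By (28) and upper semicontinuity, $U(1)\ge G(1)$.

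The indicators of the sets $\{z:\operatorname{dist}(\sqrt K\operatorname{Re}z,\mathbb Z)\le\frac14\}$ converge weak-$*$ to $\frac12$. Hence (24) gives $\int_{\Omega'}(U-G)_+=0$ for every compact $\Omega'\subset\Omega$. By subharmonicity, $U\le G$ everywhere on $\Omega$. Since $1\in\Omega$, the maximum principle forces $U=G$ on $\Omega$.

Take a point $z=z_1+iz_2\in\Omega$ at which $U_K$ converges, and apply (29) with $T=[z_2-\sqrt{z_1},z_2+\sqrt{z_1}]$. First let $K\to\infty$. Then let $z\to i(2\pi)^{-1/2}$ through such points, so that $\varpi\to1$. By (27),
$$-\sqrt{\pi/2}\le\sqrt{\pi/2}-A.$$
This contradicts $A>\sqrt{2\pi}$ and proves (26).

It remains to return to the grid. Choose $c_0$ so small that each of the finitely many factors $\mathcal E$ in this appendix is at most $N^{1/10}$. If $h_K(0)\ge\frac12$, the zeroth coefficient of $[\mu_{h_K}]$ has modulus at least $\frac14$, and (23) finishes the proof.

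Otherwise, substitute $v=-\tanh\pi H$, for which $p(v)=iH$ and $|dv|\ge\pi e^{-2\pi|H|}dH$. On $|v|\le\tanh\pi\sqrt K$, the density $-s_K(p(v))/(2\pi iv)$ of $\mu_{h_K}$ has squared $L^2$ norm at least $c\mathcal I$. The density and its derivative are bounded there by $\mathcal E$. A Riemann sum gives
$$\|[\mu_{h_K}]\|^2\ge(c\mathcal I-\mathcal E/N)/\Lambda.$$
By the first bound in (26), both this error term and the error in (23) are negligible. Thus $\|M_K\cdots M_1e_0\|^2\ge c\mathcal I/N$, and the second bound in (26) completes the proof. ∎

## D. Proof of Proposition 5

### D.1. Left eigenvectors at constant gain

For later use, allow any $\gamma>0$ and the kernel $\sum_{n\in B}\lambda_ne^{2\pi int}$, where $\lambda_0\in\{1,2\}$ and all other $\lambda_n$ equal $1$. Insert these weights in the sum defining $p_m$, and put $a=\gamma^{-1}-\sum_n\lambda_n/(2\Gamma)$.

In the coordinates $\tilde u_n=\omega^{nj}\hat u_n$, step $j$ acts on the error by
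$$\tilde u_n\mapsto\omega^n\Big(\tilde u_n-\frac\gamma\Gamma\lambda_n\sum_l\tilde u_l\Big).$$
This multiplies $\sum_n\tilde u_n/(\omega^n-\omega^z)$ by $\omega^z$ whenever $\frac\gamma\Gamma\sum_n\lambda_n/(1-\omega^{z-n})=1$. That condition is equivalent to
$$\Phi(z):=a+\frac1{2i\Gamma}\sum_{n\in B}\lambda_n\cot\frac{\pi(z-n)}\Gamma=0.$$
For $m\in B$ and $|\epsilon|\le\frac12$,
$$\Phi(m+\epsilon)=a+p_m+\frac{\lambda_m}{2\pi i\epsilon}+E_m(\epsilon),\qquad E_m(0)=0,\quad|E_m'|\le C.\tag{30}$$
Suppose that $|a+p_m|$ exceeds a large constant. Rouché's theorem on the circle $|\epsilon|=|a+p_m|^{-1}$ gives a root $m+\epsilon_m$ with
$$2\pi i\epsilon_m=-\frac{\lambda_m}{a+p_m}+O(|a+p_m|^{-3}).\tag{31}$$
We obtain functionals $F_m(u)=\sum_nF_{mn}\hat u_n$ that satisfy
$$F_m(M_\gamma u)=\mu_mF_m(u),\qquad\mu_m=e^{2\pi i\epsilon_m},\qquad F_{mn}=\frac{\kappa(n-m-\epsilon_m)}{\kappa(-\epsilon_m)}.$$
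Here $F_{mm}=1$, and $|F_{mn}|\asymp|\epsilon_m|/|m-n|$ for $n\ne m$. Off the diagonal, the numerator equals $\frac1{2\pi i(n-m)}+O((n-m)^{-2}+\Gamma^{-1})$. By Hilbert's inequality, the matrix $(1/(n-m))_{n\ne m}$ has norm at most $\pi$. On any set of these rows, the off-diagonal part of $F$ therefore has norm at most $C\max_m|\epsilon_m|$.

### D.2. The schedule

Take $\lambda\equiv1$. By (6) and (9), $\|M_{\gamma_*}f\|^2\le C/N$ for every $f\in\mathcal F$, real or complex. For bounded $K$, it is enough to use one matched cycle and zero gain elsewhere.

For large $K$, put $\ell=\sqrt{2\pi K}$ and choose $\gamma$ so that $a=\ell/(2\pi)$. All the $F_m$ then exist, and $\|F^{-1}\|\le2$. Let $L_m=\ln\frac{N+1}{N+1-|m|}$. By (8), $2\pi|p_m|=L_m+O(1)$. Since $p_m$ is imaginary, (31) gives
$$|\mu_m|^{2(K-1)}\le C\exp\Big(-\frac{2\ell^3}{\ell^2+L_m^2}\Big)\le C\min\{1,e^{L_m-2\ell}\}.$$
The last step uses the identity
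$$L+\frac{2\ell^3}{\ell^2+L^2}=2\ell+\frac{L(L-\ell)^2}{\ell^2+L^2}.$$
Thus $\sum_m|\mu_m|^{2(K-1)}\le CN\ell e^{-2\ell}$, and $|\mu_m|^{K-1}\le Ce^{-\ell}$ for $|m|\le N/2$.

For $f\in\mathcal F$, put $\tilde f=\sum_n\mu_n^{K-1}\hat f_ne_n$. Then
$$F_m(M_\gamma^{K-1}f-\tilde f)=\sum_{n\ne m}F_{mn}(\mu_m^{K-1}-\mu_n^{K-1})\hat f_n.\tag{32}$$
For $|m|>N/2$, this has modulus at most $C(|\mu_m|^{K-1}+e^{-\ell})/N$.

For $|m|,|n|\le N/2$, the sums $\Phi(m+\epsilon)$ and $\Phi(n+\epsilon)$ differ by $2|m-n|$ terms, each of size $O(1/N)$. By (30), this implies $|\epsilon_m-\epsilon_n|\le C|m-n|/N$. For these $m$, (32) therefore has modulus at most $CKe^{-\ell}/N$.

Summing squares gives $\|M_\gamma^{K-1}f-\tilde f\|^2\le CK^2e^{-2\ell}/N$. The final matched cycle is a contraction, and $\|M_{\gamma_*}\tilde f\|^2\le Ce^{-2\ell}/N$. ∎

## E. Proof of Theorem 6

For the upper bound, apply Lemma 3(b) and Proposition 5 with
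$$N=\Big\lceil\max\big\{\Gamma^{1/2}e^{-\sqrt{2\pi K}},\ \Gamma^{1/(2\beta+1)}\big\}\Big\rceil.$$

For the lower bound, there are three cases. If $N<\Gamma^{1/(4\beta)}$, a target of frequency $N+1$ is orthogonal to the model, so $\mathcal R\ge cN^{-2\beta}\ge c\Gamma^{-1/2}$. If $N>\Gamma^{1/2}$, Lemma 3(a) gives $\mathcal R\ge cK^{-3}\Gamma^{-1/2}$. In the remaining range, apply Proposition 4 with $\varepsilon/2$ and take the geometric mean of the two terms in Lemma 3(a):
$$\mathcal R\ge c_\varepsilon K^{-3/2}\Gamma^{-1/2}e^{-(1+\varepsilon/2)\sqrt{2\pi K}}.$$
The powers of $K$ are absorbed by the remaining factor $e^{-\varepsilon\sqrt{2\pi K}/2}$. ∎

## F. Proof of Theorem 8

Let $m=\lceil\beta\rceil$, so that $K=m+1$, and fix $f\in\mathcal F$. We construct a label perturbation $\delta$ with $\mathsf A(f+\delta)=f$ and $\|\delta\|_*\le CN^{-\beta}$. The theorem then follows from (13) and Lemma 3(b).

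**The residual equation.** We work with sequences that vanish for $j<0$. Let $S$ be the one-step delay, let $\nabla=\Gamma(1-S)$, and let $V$ act on the whole stream. Subtracting the frequencies outside $B$ from the full set of frequencies gives
$$V=\frac{S^\Gamma}{1-S^\Gamma}+\vartheta+H,\qquad H=-\frac1\Gamma\sum_{n\notin B}\Big(\frac1{1-\omega^nS}-\frac12\Big).$$
By (10), the equation $r=\gamma(y-Vr)$ is equivalent to $r=\chi\cdot\big(y-Hr-\frac{S^\Gamma}{1-S^\Gamma}r\big)$. The last term vanishes during the first cycle, and $\chi=1$ afterwards. Hence (4) is equivalent to
$$r=W(y-Hr),\qquad Wy:=(1-S^\Gamma)(\chi y).\tag{33}$$

Use $1-\omega^nS=(1-\omega^n)(1+\kappa(-n)\nabla)$ to expand $H=H_m+E\nabla^m$, where
$$H_m=\sum_{l=1}^{m-1}c_l\nabla^l,\qquad c_l=\sum_{n\notin B}\kappa(n)(-\kappa(-n))^l,\qquad E=-\frac1\Gamma\sum_{n\notin B}\frac{(-\kappa(-n))^m}{1-\omega^nS}.$$
By the symmetry $n\mapsto-n$, the constant term vanishes and these operators are real. Also $|c_l|\le CN^{-l}$.

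**An exact solution for perturbed labels.** Define
$$r^{(l)}=(-WH_m)^lWf,\qquad\tilde r=\sum_{l=0}^{m-1}r^{(l)},\qquad\delta=H_mr^{(m-1)}+E\nabla^m\tilde r.$$
By telescoping, $\tilde r$ solves (33) with $y=f+\delta$. The sequence $r^{(0)}$ is supported on $t\le\frac32$, and each application of $WH_m$ extends the support by at most $1+m/\Gamma$. Thus $\tilde r$ is supported on $t<K$.

The output of (4) is the projection $P$ applied to the sum of the residuals over the cycles. That sum is $f$ for $r^{(0)}$. For $l\ge1$ it is zero, because $r^{(l)}$ is $1-S^\Gamma$ applied to a finitely supported sequence. Therefore $\mathsf A(f+\delta)=f$.

**Size of the perturbation.** Say that a sequence has *order $l$* if it is a sum of $O(1)$ products $ag$ of the following kind:

- $a$ vanishes for $j<0$, and $\sup|\nabla^ka|=O(1)$ for each fixed $k\ge0$;
- $g$ is a trigonometric polynomial with $|\hat g_\nu|\le C((1+|\nu|)/N)^l|\hat f_\nu|$.

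Order $l+1$ implies order $l$. The operator $W$ preserves the order. The operator $\nabla/N$ raises it by one, since $\nabla(ag)=(\nabla a)g+(Sa)\nabla g$. Hence $r^{(l)}$ has order $l$, and both $H_mr^{(m-1)}$ and $(\nabla/N)^m\tilde r$ have order $m$. As $m\ge\beta$, their factors $g$ satisfy $\|g\|\le CN^{-\beta}$.

It remains to show that $\|E(ag)\|_*\le CN^{-m}\|g\|$. Since $a$ has bounded variation on the stream, it suffices to treat $a=\mathbb 1_{j\ge j_0}$. For $j\ge j_0$,
$$\Big(\frac1{1-\omega^nS}\,ae_\nu\Big)_j=\frac{\omega^{\nu j}-\omega^{nj}\omega^{(\nu-n)(j_0-1)}}{1-\omega^{n-\nu}}.$$
For $|\nu|\le N/4$ and $n\notin B$, we have $\Gamma|1-\omega^{n-\nu}|\ge c|n|$. The terms in $\omega^{\nu j}$ therefore contribute at most $C\sum_{n\notin B}|n|^{-m-1}\|g\|\le CN^{-m}\|g\|$. The terms in $\omega^{nj}$ contribute at most
$$C\Big(\sum_{n\notin B}|n|^{-2m-2}\Big)^{1/2}\|\hat g\|_{\ell^1}\le CN^{-m}\|g\|.$$
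Thus $\|\delta\|_*\le CN^{-\beta}$. ∎

## G. Proof of Proposition 9

As in Appendix E, we may assume $N\ge\Gamma^{1/(4\beta)}$. Take the constant target and use Appendix D.1. The decomposition (12) holds for either kernel and any gain. If $a\ge\ln^2\Gamma$, then $|F_0(M_\gamma^Ke_0)|=|\mu_0|^K\ge c$, so the risk is bounded below.

Otherwise, fix $0<z<1/(4\beta)$. There are at least $cN\Gamma^{-z}$ indices $m\in B$ with $N+1-m\le N\Gamma^{-z}$. Each of them satisfies $cz\ln\Gamma\le|a+p_m|\le C\ln^2\Gamma$. By (31) and $K=o(\ln^2\Gamma)$,
$$|F_m(M_\gamma^Ke_0)|=|\mu_m|^K|F_{m0}|\ge\Gamma^{-o(1)}/N.$$
These rows of $F$ form a bounded operator, so the squared bias is at least $\Gamma^{-z-o(1)}/N$.

The labels of the last cycle enter the output through $\operatorname{diag}(\lambda)P(\gamma^{-1}+V)^{-1}$. The absolute row and column sums of $V$ are $O(\ln\Gamma)$, so $\|\gamma^{-1}+V\|\le C\ln^2\Gamma$. This map therefore has $d$ singular values that are at least $c/\ln^2\Gamma$. By (12), the variance is at least $cN/(\Gamma\ln^4\Gamma)$.

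The geometric mean of the two bounds is $\Gamma^{-1/2-z/2-o(1)}$. Letting $z\to0$ completes the proof. ∎
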